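# COMPOUND HORSE RACES AND THE EXISTENCE OF EXPLICIT INVESTMENT POLICIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor with utility $(x^\gamma-1)/\gamma$, $\gamma<1$, faces finitely many outcomes, fixed returns and linear constraints. We ask when his optimal policy is an explicit function of the outcome probabilities, these being unrestricted. The answer depends on an integer called the width of the model. Width two means that every efficient face is a compound of horse races and lotteries offering no choice. For irrational $\gamma$, the policy can be expressed by algebraic functions, solutions of linear differential systems and arbitrary analytic functions of $r\ge1$ variables if and only if the width is at most $r+1$. For rational $\gamma$ other than $-1$, $0$ and $1/2$, it can be expressed by radicals if and only if the width is two. At those three values the criterion fails. Apart from them, a list of bets on events has a solution in closed form at all odds exactly when any two of the events are nested or disjoint.

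## 1. Introduction.

Ferguson and Gilstein [7] observe that the myopic investment rule must ordinarily be computed numerically. They single out the horse race, in a form containing the models of Kelly [8] and Murphy [13], as a case in which it can be written down. Their formula for power utility uses only arithmetic and powers. This leaves open which other models have such a formula, and whether the remaining ones would yield to a larger stock of special functions.

Further explicit results have been found under special assumptions. For example, Long treats parlays on independent events [10] and the selection of simultaneous independent bets [11]. The closest classification known to us concerns log utility. There, Varchenko's count of critical points [19], combined with a theorem of Brylawski [5], shows that the solution is a rational function exactly when an associated matroid is series-parallel. A count of critical points does not decide solvability by radicals, and for irrational powers the equations are not algebraic.

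We show that for every power $\gamma<1$ except $-1$, $0$ and $1/2$, compounding horse races accounts for all solutions in closed form. For irrational $\gamma$ we prove more. Even if algebraic equations and linear differential systems may be solved at will, an indecomposable market with $n$ outcomes cannot be solved by composing analytic functions of fewer than $n-1$ variables. This determines, for every finite model, the exact number of variables that the special functions in a solution must have. It applies in particular to any formula meant to hold for an interval of values of $\gamma$, as that of [7] does.

Questions about composing functions of fewer variables go back to Hilbert's thirteenth problem. Ostrowski's classical example [14] rests on the absence of algebraic differential equations, whereas our policies satisfy such equations. We use instead the differential forms of Ax [2] and Rosenlicht [17], in the spirit of Rosenlicht's work on explicit solvability [16]. The main new step is an irreducibility property of indecomposable markets, Lemma 2, whose proof uses the linear Kneser theorem of Mirandola and Zémor [12]. For rational $\gamma$ we use Galois theory, as Bajaj [3] did for geometric optimization.

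Section 2 contains the definitions and the two theorems. Section 3 applies them to bets on events and to a single risky asset. The proofs are in Section 4.

## 2. Explicit Investment Strategies.

### 2.1 Models and Markets.

There are $n$ outcomes, with probabilities $p_i>0$. A policy $\boldsymbol c$, chosen from a polytope, produces a fortune $V_i\ge0$ in outcome $i$, where $V$ is an affine function of $\boldsymbol c$. The attainable vectors $V$ form a polytope $P$. We assume that $P$ contains a *positive* vector, meaning one whose coordinates are all positive. The investor maximizes

$$\sum_1^n p_iU_\gamma(V_i),\qquad U_\gamma(x)=(x^\gamma-1)/\gamma,\quad U_0(x)=\log x. \tag{1}$$

Throughout, $\gamma<1$ and $\rho=1-\gamma$. The maximizer $V^*(p)$ is unique by strict concavity, and positive because marginal utility is infinite at zero. It is unchanged when $p$ is rescaled, so we allow arbitrary positive weights $p_i$. An optimal policy is recovered from $V^*$ by a piecewise affine map, so it is enough to study $V^*$.

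Products, quotients and powers of vectors are taken coordinatewise. A subscript $S$ denotes projection on the coordinates in $S$.

A *market* is a linear space $\mathcal V\subset\mathbb R^n$ of payoffs, containing a positive vector, together with a price $\pi(v)=y\cdot v$ given by some positive vector $y$. Let $\mathcal Y$ be the orthogonal complement of the payoffs of price zero. Then

$$\mathcal Y^\perp\subset\mathcal V,\qquad \mathcal V^\perp\subset\mathcal Y,\qquad \dim\mathcal V+\dim\mathcal Y=n+1. \tag{2}$$

The *optimum* of the market maximizes (1) among nonnegative payoffs of price one. It is the unique positive payoff $v$ of price one for which

$$y:=p\,v^{-\rho}\in\mathcal Y. \tag{3}$$

It is analytic in $p$ by the implicit function theorem.

A face $F$ of $P$ is *efficient* if it contains a positive vector and is the set of maximizers of $y\cdot V$ for some positive $y$. Its market is the linear span of $F$, priced so that $\pi=1$ on $F$.

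### 2.2 Compound Markets and Width.

Markets may be *compounded*: one outcome of a first market is replaced by the outcomes of a second, and whatever is paid in that outcome is reinvested in the second market. Repeating this gives a tree with a market at each node.

The *width* of a market is the least $w\ge2$ such that it can be represented by a tree whose nodes have at most $w$ outcomes. The width of a model is the largest width among the markets of its efficient faces.

A market with $\mathcal V=\mathbb R^n$ is a horse race, and one with $\dim\mathcal V=1$ is a lottery offering no choice. Each is a compound of two-outcome markets of its own kind, and every two-outcome market is of one of these kinds. Thus the markets of width two are exactly the compounds of horse races and lotteries.

Call a market *prime* if $n\ge3$ and

$$\dim\mathcal V_S+\dim\mathcal Y_S\ge|S|+2\qquad\text{whenever }2\le|S|\le n-1. \tag{4}$$

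We shall see that every market is a tree whose nodes are prime or have at most two outcomes. The proof of Theorem 1 also shows that the width is the largest number of outcomes at a prime node of any such tree, or two if there is none.

The *matroid* of a market is that of the linear forms $v_0=\pi(v),v_1,\dots,v_n$ on $\mathcal V$. The tree just described is a version of the decomposition of Cunningham and Edmonds [6]. Replacing an outcome by a two-outcome market is a series or parallel extension of the matroid. Hence a market of width two has a series-parallel matroid, which has no minor isomorphic to the four-point line $U_{2,4}$ (see [15]).

### 2.3 Formulas.

A *formula of order $r$* is a finite list of complex-valued analytic functions on a connected open set of weights. It begins with constants and the $p_i$, and is extended by steps of three kinds.

(i) Adjoin a root of a polynomial whose coefficients are polynomials in earlier functions and are not all identically zero.

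(ii) Adjoin $h(u_1,\dots,u_r)$, where $h$ is any analytic function and the $u_k$ are earlier functions.

(iii) Adjoin the entries of an invertible matrix $Y$ satisfying $dY=(\sum_kA_k\,du_k)Y$, where the $u_k$ and the entries of the $A_k$ are earlier functions.

Step (i) includes arithmetic. Step (ii), already for $r=1$, includes powers, logarithms and Lambert's function. Step (iii) includes integration and solutions of holonomic systems in any number of variables.

A formula is in *closed form* if it uses only constants, arithmetic and powers with exponents in $\mathbb Q(\gamma)$. For rational $\gamma$ this means an expression by radicals.

We say that a model *has a solution* of a given kind if, near every point of a dense open set of weights, the coordinates of $V^*$ occur in a formula of that kind. Division into cases, as in [7], is therefore allowed.

**Theorem 1.** *Let $\gamma<1$ be irrational, let $r\ge1$, and let the model have width $w$.*

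*A. If $w\le r+1$, the model has a solution of order $r$.*

*B. If $w>r+1$, there is a nonempty open set of weights on no nonempty open subset of which is $V^*$ given by a formula of order $r$.*

**Theorem 2.** *Let $\gamma<1$ and $\gamma\notin\{-1,0,1/2\}$. A model has a solution in closed form if and only if its width is two. For each of the three excluded values, some model of width three has a solution in closed form.*

The theorems concern dependence on unrestricted probabilities. They do not exclude formulas for special families of distributions, such as those of independent events. We do not classify the solvable models at the three excluded values, and we do not treat exponential utility.

## 3. Examples.

Suppose that bets are offered at odds $z_j>0$ on nonempty events $E_1,\dots,E_m$, $m\ge1$. With the downside parameter $0\le\alpha\le1$ of [7], the fortune is

$$V_i=1-\alpha+\alpha c_0+\sum_{j:\,i\in E_j}c_jz_j,\qquad c_j\ge0,\quad\sum_0^mc_j=1. \tag{5}$$

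The model of [7] is the case in which the events are the single outcomes.

**Corollary.** *Fix $\alpha$, and fix $\gamma<1$ outside $\{-1,0,1/2\}$. The model (5) has a solution in closed form for every choice of odds if and only if any two of the events are nested or disjoint.*

**Proof.** Regard cash as a bet on the sure event $E_0$ at odds $z_0=\alpha$. The face determined by a positive $y$ is spanned by the bets for which $z_jy(E_j)$ takes its largest value $\kappa>0$.

Suppose the events are nested or disjoint, and let $O$ be the union of the events of an efficient face. Their indicators span the space $L$ of vectors that vanish off $O$ and are constant on the atoms they determine. The affine hull of the face is

$$(1-\alpha)\mathbf 1+\{h\in L:y\cdot h=\kappa\}.$$

Its market therefore consists of a lottery deciding whether $O$ occurs, a horse race among the atoms of $O$, and lotteries within the atoms. Its width is two.

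Suppose instead that $E_1\setminus E_2$, $E_2\setminus E_1$ and $E_1\cap E_2$ are nonempty. Take a positive probability vector $y$ with $y(E_1)\ne y(E_2)$, and put $z_j=1/2$ for $j>2$. If $\alpha<1$ or $E_1\cup E_2=E_0$, put $z_j=2/y(E_j)$ for $j=1,2$. The edge joining these two bets is then efficient. Otherwise put $z_j=1/y(E_j)$. The triangle they form with cash is then efficient, and the edge is cut from it by $V_i=0$ for any $i\notin E_1\cup E_2$.

On the span of the edge, the price is $\ell=c_1+c_2$, and the payoffs on the three sets are

$$(1-\alpha)\ell+z_1c_1,\qquad(1-\alpha)\ell+z_2c_2,\qquad(1-\alpha)\ell+z_1c_1+z_2c_2.$$

Since $z_1\ne z_2$, no two of these four forms are proportional. The matroid has a $U_{2,4}$ minor, so the width exceeds two. Theorem 2 now gives both assertions. $\square$

Thus win, exacta and trifecta bets on one race can always be handled together in closed form. Two overlapping place bets can prevent this.

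For a second example, take cash and one asset with distinct excess returns $x_i>-1$, of both signs. Then $V=\mathbf 1+cx$ with $0\le c\le1$, and an interior optimum satisfies

$$\sum_1^np_ix_i(1+cx_i)^{-\rho}=0. \tag{6}$$

If $n=3$ and $x_1>x_2=0>x_3$, the width is two, and the root of (6) is

$$c=\frac{R-1}{x_1-Rx_3},\qquad R=\left(\frac{p_1x_1}{p_3|x_3|}\right)^{1/\rho}.$$

If $n\ge3$ and no $x_i$ is zero, then $\dim\mathcal V_S=2$ and $\dim\mathcal Y_S=|S|$ in (4), so the market is prime. For irrational $\gamma$, the root of (6) then requires a function of $n-1$ variables, which is the full number of free probabilities. In particular, moving $x_2$ slightly away from zero in the three-outcome model leaves a problem that no functions of one variable can solve.

## 4. Proofs of Theorems 1 and 2.

### 4.1 Reduction to Prime Markets.

Write $v^F(p)$ for the optimum in the market of an efficient face $F$.

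**Lemma 1.**

*a. For each $p$, $V^*(p)=v^F(p)$ for some efficient $F$. For each efficient $F$, this equality holds on a nonempty open set.*

*b. Every market is a tree whose nodes are prime or have at most two outcomes.*

*c. The optimum of a compound is obtained by first finding the optimum $v'$ of the second market, and then giving the replaced outcome of the first market the weight $\sum p_i(v_i')^\gamma$, summed over the outcomes of the second.*

**Proof.** Let $F$ be the face containing $V^*$ in its relative interior, and let $N_F$ be its normal cone. The positive vector $p(V^*)^{-\rho}$ lies in $N_F$. Nearby relative interior points of $N_F$ are positive, so $F$ is efficient. Since $N_F$ spans $\mathcal Y$, (3) gives $V^*=v^F$.

Conversely, for efficient $F$ take positive $v$ and $y$ in the relative interiors of $F$ and $N_F$. For $p$ near $yv^\rho$, the solution of (3) remains in $F\times N_F$, and so is optimal in $P$. This proves a.

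For b, suppose (4) fails for $S$. The space $(\mathcal Y_S)^\perp$ consists of the payoffs of price zero supported on $S$. It lies in $\mathcal V_S$ and has dimension at least $\dim\mathcal V_S-1$. If the positive vector $y$ represents $\pi$, this space must therefore be the kernel of $v_S\mapsto y_S\cdot v_S$ on $\mathcal V_S$.

Take $\mathcal V_S$, with this price, as the second market. Take the image of $\mathcal V$ under $v\mapsto(y_S\cdot v_S,\,v_{S^c})$, priced by $(1,y_{S^c})$, as the first. Their compound is $\mathcal V$, because every second-market payoff of price zero, extended by zero, belongs to $\mathcal V$. Both markets have fewer than $n$ outcomes, and b follows by induction.

Statement c follows from the homogeneity of $U_\gamma$. $\square$

In a horse race with state prices $\pi_i$, the optimum is

$$v_i=\frac{(p_i/\pi_i)^{1/\rho}}{\sum_j\pi_j(p_j/\pi_j)^{1/\rho}}.$$

In a lottery it is constant. In any market with at most $r+1$ outcomes, it is an analytic function of at most $r$ ratios of weights. The finitely many closed sets $\{V^*=v^F\}$ cover the space of weights, so the union of their interiors is dense. Lemma 1 now proves Theorem 1A and the sufficiency in Theorem 2.

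For the converses, suppose $v^F$ has a formula on some open set. Consider a node of its tree with $k$ branches, leading to sets of outcomes $S_1,\dots,S_k$. Choose a point $p^0$ at which no leading coefficient or denominator in the formula vanishes. Restrict the formula to the weights $p_i=t_jp_i^0$ for $i\in S_j$, with $t_k=1$ and the other weights fixed. The result is a formula of the same kind in $t_1,\dots,t_{k-1}$.

By Lemma 1c, the weights at the node are constant multiples of the $t_j$, and the optima at the nodes following it are constant. For $i\in S_j$ and $i'\in S_k$, the ratio $v^F_i/v^F_{i'}$ is thus a constant multiple of the corresponding ratio in the optimum of the node.

It is therefore enough to consider a prime market with $n$ outcomes and $p_n=1$. We must show that the ratios $v_i/v_n$ have no formula of order $r\le n-2$ when $\gamma$ is irrational, and no expression by radicals when $\gamma$ is rational and not excluded.

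### 4.2 Proof of Theorem 1.

Fix a prime market and an irrational $\rho$. Linear spaces are complexified where needed. Let $H=\{\lambda\in\mathbb C^n:\sum\lambda_i=0\}$. For positive $v\in\mathcal V$ and $y\in\mathcal Y$, we have

$$H=A(v)\oplus B(y),\qquad A(v)=v\mathcal V^\perp,\quad B(y)=y\mathcal Y^\perp. \tag{7}$$

Indeed, both spaces lie in $H$, and their dimensions add to $n-1$. If $vx=yw$ with real $x\in\mathcal V^\perp$ and $w\in\mathcal Y^\perp$, then $0=x\cdot w=\sum(y_i/v_i)w_i^2$, so $w=0$.

Let $\Pi=\Pi(v,y)$ be the projection on $B(y)$ along $A(v)$. Call a subspace of $H$ *invariant* if every $\Pi(v,y)$ maps it into itself. By (4) with $|S|=2$, no two coordinates are proportional on $\mathcal V$ or on $\mathcal Y$. In particular, both summands in (7) are nonzero.

For subspaces $C,D\subset\mathbb C^S$, let $CD$ be the span of their coordinatewise products. A space *splits* if it is the sum of two nonzero subspaces with disjoint supports. Theorem 3.3 of [12] implies that if $C$ and $D$ have support $S$ and $CD$ does not split, then

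$$\dim CD\ge\dim C+\dim D-1. \tag{8}$$

**Lemma 2.** *The only invariant subspaces are $0$ and $H$.*

**Proof.** Let $\Lambda$ be a minimal nonzero invariant subspace, with support $S$. Then $|S|\ge2$. Put

$$C(v)=\{x\in\mathcal V^\perp:vx\in\Lambda\},\qquad D(y)=\{w\in\mathcal Y^\perp:yw\in\Lambda\}.$$

Invariance gives $\Lambda=vC(v)\oplus yD(y)$. Since $v$ and $y$ vary independently, $a=\dim C(v)$ and $b=\dim D(y)$ are constant.

If $b=0$, then $\sum\lambda_iv_i'/v_i=0$ for all $\lambda\in\Lambda$ and all positive $v,v'\in\mathcal V$. As functions of $v$, the terms have distinct poles, so $\lambda=0$. Hence $b>0$, and likewise $a>0$.

Let $C$ and $D$ be the spans of all the $C(v)$ and all the $D(y)$. The span of the spaces $yD(y)$ lies in $\Lambda$ and contains every $\Pi\Lambda$. It is invariant, so it equals $\Lambda$. The same holds for the spaces $vC(v)$. Thus $C$ and $D$ both have support $S$.

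*First, $CD\subset\Lambda$.* Let $w\in D(y)$, and let $y'\in\mathcal Y$ be real. Since $b$ is constant, $w$ extends to a differentiable curve $w(t)\in D(y+ty')$. Differentiating $(y+ty')w(t)\in\Lambda$ gives $y'w\in\Lambda+B(y)$. By linearity this holds for complex $y'$ as well. Similarly, $v'x\in\Lambda+A(v)$ for $x\in C(v)$ and $v'\in\mathcal V$. By (2) we may take $y'=x$ and $v'=w$. Thus

$$xw\in(\Lambda+A(v))\cap(\Lambda+B(y))=\Lambda,$$

where the equality follows from invariance.

*Second, neither $CD$ nor $\Lambda$ splits.* Suppose one of them splits along a partition $S=S'\cup S''$. Since its summands lie in $H$,

$$\sum_{i\in S''}x_iw_i=0\qquad\text{for }x\in C,\ w\in D. \tag{9}$$

The vectors of $\Lambda$ that vanish on $S''$ form a nonzero proper subspace $\Lambda_0$. Write $\lambda\in\Lambda_0$ as $vx+yw$ with $x\in C(v)$ and $w\in D(y)$. On $S''$ we have $x=-(y/v)w$, so (9) gives

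$$\sum_{i\in S''}(y_i/v_i)w_iw_i'=0\qquad\text{for all }w'\in D.$$

By the Cauchy–Binet formula, the determinant of the form $\sum g_iw_iw_i'$ on $D_{S''}$ is a nonzero polynomial in $g$. The map $(v,y)\mapsto y/v$ is a submersion, since the annihilator of $\mathcal V/v+\mathcal Y/y$ is $A(v)\cap B(y)=0$. So for a dense set of pairs $(v,y)$ the form is nondegenerate, $w$ vanishes on $S''$, and $\Pi\lambda=yw\in\Lambda_0$. By continuity $\Lambda_0$ is invariant, contrary to minimality.

*Finally, we count dimensions.* By (8),

$$a+b\ge\dim CD\ge\dim C+\dim D-1.$$

Hence $\dim C=a$ or $\dim D=b$. The situation is symmetric, so suppose the latter. Then $D(y)=D$ for every $y$, and $\Lambda=\mathcal Y_SD$. Another use of (8) gives $a\ge\dim\mathcal Y_S-1$. On the other hand, $C(v)$ consists of vectors of $\mathcal V^\perp$ supported on $S$, so $a\le|S|-\dim\mathcal V_S$.

These inequalities contradict (4) unless $|S|=n$. In that case $a\ge\dim\mathcal Y-1=\dim\mathcal V^\perp$, so $C(v)=\mathcal V^\perp$ is also independent of $v$. The symmetric argument gives $D=\mathcal Y^\perp$, and $\Lambda=H$. $\square$

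We need three facts about the differentials $d:L\to\Omega_{L/K}$ of an extension of fields of characteristic zero ([2], [17]).

(F1) The span of $du_1,\dots,du_k$ has dimension equal to the transcendence degree of $K(u_1,\dots,u_k)$ over $K$.

(F2) If $c_1,\dots,c_k\in K$ are linearly independent over $\mathbb Q$ and $\sum c_j\,du_j/u_j=0$, then every $u_j$ is algebraic over $K$.

(F3) A derivation $\partial$ of $L$ preserving $K$ acts on $\Omega_{L/K}$ by $\partial(f\,du)=(\partial f)\,du+f\,d(\partial u)$.

Normalize the solution of (3) by $p_n=v_n=y_n=1$. The pair $(v,y)$ then lies in the affine space

$$X=\{(v,y)\in\mathcal V\times\mathcal Y:v_n=y_n=1\},\qquad\dim X=n-1.$$

As $p$ ranges over an open set, $(v,y)$ fills an open set of real points of $X$, since the inverse map is $p=yv^\rho$. Let $\mathcal F$ be the field of fractions of the analytic functions on a connected open set of such $p$.

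**Lemma 3.** *Let $K\subset\mathcal F$ be a field containing $\mathbb C(p)$ and closed under partial differentiation. The transcendence degree of $K(v,y)$ over $K$ is $0$ or $n-1$.*

**Proof.** For $\lambda\in H\otimes\mathcal F$, put

$$\omega(\lambda)=\sum\lambda_i\left(\frac{dy_i}{y_i}+\rho\frac{dv_i}{v_i}\right)\in\Omega_{\mathcal F/K}.$$

Since $A(v)$ annihilates $dv/v$ and $B(y)$ annihilates $dy/y$,

$$\omega(\Pi\lambda)=\rho\,\lambda\cdot dv/v,\qquad\omega(\lambda-\Pi\lambda)=\lambda\cdot dy/y. \tag{10}$$

The image of $\omega$ is therefore the span of all the $dv_i$ and $dy_i$. By (F1), we must show that its kernel is zero or everything.

For each partial derivative $\partial$, (F3) sends $dy_i/y_i+\rho\,dv_i/v_i$ to $d(\partial p_i/p_i)=0$. So the kernel is closed under coordinatewise differentiation, and its reduced echelon basis is constant. Thus it is $\Lambda\otimes\mathcal F$ for a subspace $\Lambda\subset H$.

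The complex linear relations among the $dv_i/v_i$ and $dy_i/y_i$ are spanned by integer relations. To see this, write the coefficients of a relation as integer combinations of numbers independent over $\mathbb Q$, and apply (F2). Consequently, any automorphism $\sigma$ of $\mathbb C$ may be applied to the coefficients of a relation.

Since $\rho$ is irrational, we may choose $\sigma$ with $\rho'=\sigma\rho\ne\rho$. Put $\Lambda'=\sigma\Lambda$. For $\lambda\in\Lambda'$ we have $\lambda\cdot(dy/y+\rho'dv/v)=0$. By (10) and equality of dimensions,

$$J\Lambda'=\Lambda,\qquad J=1+(\rho'/\rho-1)\Pi,\qquad J^{-1}=1+(\rho/\rho'-1)\Pi. \tag{11}$$

This holds on an open set of positive pairs $(v,y)$, and hence for all of them by analyticity. It shows that $\Lambda+\Lambda'$ and $\Lambda\cap\Lambda'$ are invariant.

Suppose $0\ne\Lambda\ne H$. Lemma 2 then gives $H=\Lambda\oplus\Lambda'$. Since $J$ is a nonzero scalar on $B(y)$, the intersections of $\Lambda$ and $\Lambda'$ with $B(y)$ are equal, and so are zero. For $\lambda\in\Lambda'$ and positive $v,\tilde v$, the vector $\Pi(v,y)\lambda-\Pi(\tilde v,y)\lambda$ lies in $\Lambda\cap B(y)$ by (11), and therefore vanishes. Using $J^{-1}$ gives the same conclusion for $\lambda\in\Lambda$.

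So $\Pi$ does not depend on $v$. Its kernel $A(v)$ is then a fixed nonzero proper invariant subspace, contrary to Lemma 2. $\square$

**Lemma 4.** *Let $\mathbb C\subset k\subset L$ be fields, and let $\partial$ be a derivation of $L$ that preserves $k$ and kills $\mathbb C$. Suppose $L$ is algebraic over a field generated over $k$ by constants of $\partial$. If $s,t\in L^\times$ and $\partial s/s+\rho\,\partial t/t\in k$, then $\partial s/s$ and $\partial t/t$ are algebraic over $k$.*

**Proof.** We may assume that $k$ and $L$ are algebraically closed. Their fields of constants, $k_0$ and $L_0$, are then algebraically closed too. Choose a transcendence basis $(f_j)$ of $L/k$ in $L_0$. The derivations $\delta_j=\partial/\partial f_j$ over $k$ commute with $\partial$. It follows that

$$g_j=\delta_js/s+\rho\,\delta_jt/t\in L_0.$$

Let $\tau$ be an automorphism of $L$ that fixes $L_0$ pointwise and maps $k$ onto itself. It commutes with each $\delta_j$ and fixes each $g_j$. Hence

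$$\frac{d(\tau s/s)}{\tau s/s}+\rho\,\frac{d(\tau t/t)}{\tau t/t}=0\quad\text{in }\Omega_{L/k}.$$

By (F2), $\tau t/t\in k$. Thus every such $\tau$ fixes $x=\delta_jt/t$.

We claim that $x\in L_0$. The fields $k$ and $L_0$ are linearly disjoint over $k_0$ [9, Chapter II]. So a transcendence basis $(b_i)$ of $k/k_0$ is also one of $L/L_0$. If $x\notin L_0$, some basis element $b_1$ is algebraic over the field generated by $L_0$, $x$ and the other $b_i$. Each integer translation of $b_1$ extends to an automorphism $\tau$ as above, which fixes that field. This gives $b_1$ infinitely many conjugates, a contradiction.

Therefore $\delta_j(\partial t/t)=\partial(\delta_jt/t)=0$ for every $j$. So $\partial t/t\in k$, and then $\partial s/s\in k$. $\square$

**Proof of Theorem 1B.** Suppose $v$ has a formula of order $r\le n-2$. By adding steps, we may assume that it also contains $y=pv^{-\rho}$. Let $K_j$ be the algebraic closure in $\mathcal F$ of the field generated by $\mathbb C(p)$, the functions adjoined in the first $j$ steps, and all their partial derivatives. Take the least $j$ for which $K_j$ contains the coordinates of $v$ and $y$.

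If $j=0$, then in $\Omega_{K_0/\mathbb C}$ we have $d(y_i/p_i)/(y_i/p_i)+\rho\,dv_i/v_i=0$. By (F2), $v$ is constant. This is impossible, since $(v,y)$ fills an open set and $\dim\mathcal V\ge2$.

So $j\ge1$. Put $K=K_{j-1}$. By Lemma 3, $(v,y)$ has transcendence degree $n-1$ over $K$. Step $j$ cannot be of kind (i). In each remaining case we construct fields satisfying the hypotheses of Lemma 4.

Suppose the step is of kind (ii). Since $r<n-1$, there is a nonzero derivation $\partial=\sum_1^{n-1}c_i\,\partial/\partial p_i$, with $c_i\in K$, that kills $u_1,\dots,u_r$. It kills $h$ and all derivatives of $h$ evaluated at $u$, and $K_j$ is algebraic over the field these generate over $K$. Take $k=K$ and $L=K_j$.

Suppose the step is of kind (iii). Take $\partial=\partial/\partial p_1$. Since $K$ is algebraically closed in $K_j$, the ring $K_j\otimes_KK_j$ is a domain. Let $L$ be its field of fractions, with the induced derivation, and let $k=K_j\otimes1$. The two copies $Y_1,Y_2$ of $Y$ satisfy the same linear system, so $Y_1^{-1}Y_2$ has constant entries. The field $L$ is algebraic over $k(Y_2)=k(Y_1^{-1}Y_2)$. In this case replace $(v,y)$ by its copy in the second factor.

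In both cases $(v,y)$ has transcendence degree $n-1$ over $k$, so it is a generic point of $X$ over the algebraic closure $\bar k$. Moreover,

$$\partial y/y+\rho\,\partial v/v=\partial p/p\in k^n,\qquad\partial p\ne0. \tag{12}$$

By Lemma 4, $\xi=\partial v/v$ has coordinates in $\bar k$. For $x\in\mathcal V^\perp$, we have $\sum\xi_iv_ix_i=x\cdot\partial v=0$. By genericity, this equation holds identically in $v$. Thus $\xi$ annihilates every $A(v)$.

The span of the $A(v)$ is nonzero and invariant, so it is $H$ by Lemma 2. Hence all coordinates of $\xi$ equal $\xi_n=0$. The same argument gives $\partial y=0$, contradicting (12). $\square$

### 4.3 Proof of Theorem 2.

For irrational $\gamma$, necessity is the case $r=1$ of Theorem 1B. Let $\rho=a/b$ in lowest terms, with $a,b\ge1$. The three excluded values of $\gamma$ are exactly those with $ab\le2$.

Let $W\subset\mathbb R^{\{0,\dots,n\}}$, $n\ge3$, be a subspace whose coordinate forms have a connected matroid. Define

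$$Z(W)=\{(v,y)\in W_{\mathbb C}\times W_{\mathbb C}^\perp:v_0=1\},\qquad\Phi(v,y)=(v_i^ay_i^b)_{i=1}^n.$$

The affine space $Z(W)$ has dimension $n$. At a real point with $v_iy_i>0$ for all $i\ge1$, the differential of $\Phi$ is invertible. Indeed, a vector $(\dot v,\dot y)$ in its kernel satisfies

$$0=\dot v\cdot\dot y=-\frac ab\sum_1^n\frac{y_i}{v_i}\dot v_i^2,$$

which forces $\dot v=0$ and then $\dot y=0$.

Such points exist. For positive $g$, let $v$ minimize $\sum_1^ng_iv_i^2$ on $W\cap\{v_0=1\}$. The numbers $y_i=g_iv_i$ extend to a vector of $W^\perp$, and each $v_i$ is rational in $g$. By connectedness, some vector of $W$ of minimal support is nonzero at both $0$ and $i$. Letting $g$ tend to infinity off that support shows that $v_i$ is not identically zero. A general $g$ therefore gives the required point.

Thus the function field of $Z(W)$ is a finite extension of $\mathbb C(\Phi)$. Call $W$ *solvable* if this field lies in a radical extension of $\mathbb C(\Phi)$.

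**Lemma 5.** *Suppose $W$ is solvable.*

*a. If an irreducible subvariety $Z'\subset Z(W)$ has a point isolated in its fiber under $\Phi$, then $\mathbb C(Z')$ lies in a radical extension of $\mathbb C(\Phi|_{Z'})$.*

*b. Every connected minor of $W$ that contains the element $0$ and has at least four elements is solvable.*

**Proof.** By Zariski's main theorem, the points isolated in their fibers form an open subset of the normalization of $\mathbb C^n$ in $\mathbb C(Z(W))$. Pass to the Galois closure and choose a prime above $Z'$. Its residue field contains $\mathbb C(Z')$ and is Galois over $\mathbb C(\Phi|_{Z'})$. The group of that extension is a quotient of the decomposition group, and so is solvable. This proves a.

A connected minor of a connected matroid can be reached by single deletions and contractions through connected matroids [15, Section 4.3]. For such a step at $e\ne0$, the new space $Z$ is naturally the hyperplane $y_e=0$ or $v_e=0$, respectively. The restriction of $\Phi$ is the new map, with a zero in position $e$. It has generically finite fibers, and a general point of this hyperplane lies on no other component of $\{\Phi_e=0\}$. So a applies and gives b. $\square$

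**Lemma 6.** *If $ab\ge3$ and the matroid of $W$ is $U_{2,4}$ or $M(K_4)$, then $W$ is not solvable.*

**Proof.** Consider $U_{2,4}$ first. After rescaling the $v_i$ and $y_i$ separately, we may assume $v_1+v_2+v_3=y_1+y_2+y_3=0$. Adjoin $s_i$ with $s_i^b=\Phi_i$. These three elements are algebraically independent. Choose integers $k,l$ with $kb+la=1$, and put $u_i=v_i^k(s_i/y_i)^l$. Then $u_i^b=v_i$ and $u_i^a=s_i/y_i$, so

$$\sum_1^3u_i^b=0,\qquad\sum_1^3s_iu_i^{-a}=0. \tag{13}$$

Let $\Gamma$ be the image of the irreducible plane curve $\sum u_i^b=0$ under

$$u\mapsto\big((u_2u_3)^a:(u_1u_3)^a:(u_1u_2)^a\big).$$

This map has no base point on the curve. It is birational onto $\Gamma$: since $a$ and $b$ are coprime, a diagonal matrix of $a$th roots of unity preserves the curve only if it is scalar. Hence $\Gamma$ has degree $2ab$.

By (13), the point $(u_i^{-a})$ lies on $\Gamma$ and on a generic line. The Galois group of a generic line section of an irreducible complex plane curve is the full symmetric group [1, Chapter III, §1]. Since $2ab\ge6$, this point is not expressible by radicals in the $s_i$. So $W$ is not solvable.

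A real representation of $M(K_4)$ is unique up to scaling, so in the second case we may write

$$(v_1,\dots,v_5)=(x,\,1-x,\,t,\,1-t,\,x-t),\qquad y_1-y_2+y_5=y_3-y_4-y_5=0.$$

Let $Z'$ be defined by $t=1-x$, $y_4=y_1$ and $y_3=y_2$. It contains the point $x=3/4$, $(y_1,\dots,y_5)=(1,2,2,1,1)$, at which the differential of $\Phi$ is invertible. On $Z'$ we have $\Phi_4=\Phi_1$ and $\Phi_3=\Phi_2$. After halving $y_5$, the coordinates $1,2,5$ give the problem for the forms $1,\,x,\,1-x,\,2x-1$, whose matroid is $U_{2,4}$. Lemma 5a and the first case show that $W$ is not solvable. $\square$

**Proof of Theorem 2.** Let $ab\ge3$, and suppose the ratios $v_i/v_n$ in a prime market are expressible by radicals. Then so are the optimum $v$ and the vector $y=pv^{-\rho}$, as functions of all $n$ weights. Put $W=\{(\pi(v),v):v\in\mathcal V\}$. These pairs $(v,y)$, completed by their coordinates of index $0$, fill an open set of real points of $Z(W)$, and $\Phi_i=p_i^b$. So $W$ is solvable.

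The numbers $\dim\mathcal V_S$ and $\dim\mathcal Y_S$ are the ranks of $S$ in the matroid of $W$ and in its dual. Positivity excludes loops and coloops, so (4) says that this matroid is 3-connected. Having at least four elements, it has a minor $U_{2,4}$ or $M(K_4)$ [15]. In a connected matroid with such a minor, every element belongs to a minor of one of these two types (Bixby [4] and Seymour [18]; see [15, Section 12.3]). Choose one containing $0$. Lemmas 5b and 6 now contradict each other. This proves necessity.

Finally, let $ab\le2$, and take the model (6) with three distinct nonzero excess returns. Its width is three. Its first-order condition reduces to (13), where the line section has degree $2ab\le4$. The intersection points can be found by radicals, and the ratios $u_i/u_j$ and $v_i/v_j$ follow by taking roots. The remaining faces are vertices, so the model has a solution in closed form. $\square$
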